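# Minimax Estimation of Gaussian Covariance Matrices with Few Distinct Entries, up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider $n$ independent Gaussian vectors whose $p\times p$ covariance matrix has variances at most one and at most $K$ distinct off-diagonal values, any two at least $\Delta$ apart. The values and their positions are unknown, and no sparsity or eigenvalue condition is imposed. Yang (2024) bounded the error of an element-aggregation estimator when $n\Delta^2/\log(p\vee n)\to\infty$. Assuming $n\ge C\log^6(p\vee n)$, we determine the minimax risk in relative operator norm for all $K\ge2$ and $0<\Delta\le1/4$, up to powers of $\log(p\vee n)$. For $p\le n$, the rate for the squared error is $\{\min(K,\Delta^{-2/3},p)+p\,e^{-n\Delta^2/8}\}/n$. The case $p>n$ has a similar formula. One estimator attains the rate without knowing $K$ or $\Delta$. It uses an exhaustive search, which takes polynomial time when $K$ is bounded by a known constant.

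**Keywords:** covariance matrix; element aggregation; minimax rate; operator norm; phase transition

**MSC:** 62H12; 62C20

## 1. Introduction

A large covariance matrix can be estimated from few observations only if it has some structure. The best understood structure is sparsity, for which thresholding is consistent and rate optimal in operator norm [1,2]. Variables driven by common factors, such as stock returns, have dense covariance matrices. Many entries of such a matrix may nevertheless be equal.

Equal entries have mostly been studied together with a restriction on their positions. The pattern may come from a symmetry group [3,4], or from an unknown grouping of the variables into blocks [5,6]. Homogeneity pursuit [7] treats equal coefficients in regression.

The closest work is that of Yang [8], who allows an arbitrary unknown pattern. Let the off-diagonal entries of $\Sigma$ take $K$ values with minimum gap $\Delta$, and put $L=\log(p\vee n)$. Yang's element-aggregation (ELA) estimator averages sample covariances that are close to each other. For Gaussian data with bounded variances and $n\Delta^2/L\to\infty$, Theorem 1 of [8] bounds its operator-norm error by

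$$
O_P\Big(\sqrt{L/n}\Big)\,\max_j\sum_{k=1}^K\frac{n_{j,k}}{\sqrt{\#\aleph_k}}\,V_k. \tag{1}
$$

Here $\aleph_k$ is the set of positions of the $k$th value, $n_{j,k}$ counts that value in row $j$, and $V_k^2$ is the order of the variance of the normalized sum of coordinate products over $\aleph_k$. The argument rests on recovering every $\aleph_k$ exactly. It does not cover smaller gaps, and no lower bound is given.

We replace (1) by a rate that is minimax up to logarithmic factors. It holds for Gaussian data with variances at most one, for every $K\ge2$ and $0<\Delta\le1/4$, provided that $n\ge C_0L^6$. The loss is the relative operator norm, which is also the criterion in the experiments of [8]. The result has three main consequences.

- The effect of the gap is found with the exact constant in the exponent. For bounded $K$ and $p=n^\alpha$ with $0<\alpha\le1$, the threshold for attaining error $n^{-1/2+o(1)}$ is $n\Delta^2=8\log p$.
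- The cost of $K$ stops growing at $\Delta^{-2/3}$. Under the gap condition of [8], the error is therefore $O_P(L^3n^{-1/3})$ however large $K$ is.
- With high probability, our estimator has at most five times the error of ELA computed from a fraction $1-o(1)$ of the data. It thus inherits the guarantees of ELA, while its own bound can be smaller than (1) by a factor $n^{1/2-o(1)}$.

Several ingredients come from elsewhere. The exponent has the form familiar from variable selection with Hamming loss [9], and Ndaoud [10] showed for sparse vectors that oracle estimation rates do not require exact support recovery. Our selection rule is the minimum-distance method of Yatracos [11,12]. Our fluctuation bound is a nonlinear counterpart of the bounds for fixed masks in [13,14], proved with Pisier's interpolation [15]. For the spiked model, thresholding below the universal level was analyzed in [16].

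Section 2 defines the model and the estimator, and Section 3 states the results. Sections 4 and 5 give conclusions and open questions. The proofs are in Appendices A–E.

## 2. Estimation and Implementation

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$, where $p\ge2$ and $\Sigma=(\sigma_{ij})$. An unknown mean can be removed by an orthogonal transformation of the sample, at the cost of one observation. We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm. The letters $c,C,C_0,C_1,\dots$ denote positive absolute constants. Put

$$
P=p\vee n,\qquad s=p\wedge n,\qquad L=\log P.
$$

Throughout, we assume that

$$
n\ge C_0L^6 \tag{2}
$$

for a sufficiently large $C_0$.

For an integer $K\ge2$ and $0<\Delta\le1/4$, let $\mathcal C(K,\Delta)$ be the set of nonzero covariance matrices such that $\max_i\sigma_{ii}\le1$ and the off-diagonal entries take at most $K$ distinct values, any two at least $\Delta$ apart. A variance bound $M_0$ is handled by replacing $\Delta$ with $\Delta/M_0$. The minimax risk is

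$$
\mathcal R(K,\Delta)=\inf_{\hat\Sigma}\ \sup_{\Sigma\in\mathcal C(K,\Delta)}E\,\frac{\|\hat\Sigma-\Sigma\|^2}{\|\Sigma\|^2}.
$$

### Debiased Element Aggregation

When the gap is small, some entries will be assigned to the wrong value. If each row contains $H$ errors of size $\Delta$ and of the same sign, the error matrix has norm $\Delta H$. Centered errors can have norm close to $\Delta\sqrt H$. We therefore merge nearby entries but leave their common value free, so that it can cancel the bias. Held-out data choose this value.

We use the following selection rule. Let $\mathcal B$ be a finite set of symmetric matrices. For each pair $B,B'\in\mathcal B$, fix a unit vector $u$ with $|u^\top(B-B')u|=\|B-B'\|$, and collect these vectors in a set $\mathcal U$. Given a sample covariance matrix $S'$, let

$$
\operatorname{Sel}(\mathcal B,S')\in\arg\min_{B\in\mathcal B}\ \max_{u\in\mathcal U}|u^\top(B-S')u|.
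$$

Split the data into four auxiliary samples of size $m=\lfloor n/(4L)\rfloor$ and a main sample of size $N=n-4m$. Denote their uncentered sample covariance matrices by $S_0,S_1,S_2,S_3$ and $S$. Let $\tilde\Sigma$ be any symmetric estimator computed from the main sample, for example ELA.

**Step 1: equalize the variances.** Put $\hat M_i=(S_0)_{ii}$ and $\hat M=\max_i\hat M_i$. For each main observation, set $Y_\ell=\hat M^{-1/2}(X_\ell+\xi_\ell)$, where the $\xi_\ell$ are drawn independently from $N(0,\operatorname{diag}(\hat M-\hat M_i))$. Let $T=N^{-1}\sum_\ell Y_\ell Y_\ell^\top$.

**Step 2: form the candidates.** Put $w=(nL)^{-1/2}$ and $\psi(y)=\min\{1,(1-y)_+\}$. An aggregation rule with $J$ windows is a function

$$
f(z)=z+\sum_{k=1}^J\chi_k\,\psi\Big(\frac{|z-\theta_k|-\rho_k}{w}\Big)(a_k-z). \tag{3}
$$

If the windows are disjoint and $\chi_k=1$, the rule sends every number within $\rho_k$ of $\theta_k$ to $a_k$. Let $B_f$ have diagonal entries $\hat M_i$ and off-diagonal entries $\hat Mf(T_{ij})$. Let $\mathcal B_J$ be the set of all $B_f$ whose $4J$ parameters lie in $P^{-4}\mathbb Z\cap[-1,1]$. These sets increase with $J$.

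**Step 3: select.** Put $\hat B_J=\operatorname{Sel}(\mathcal B_J,S_1)$ for $1\le J\le n$, and

$$
\bar B=\operatorname{Sel}(\{0,S,\hat B_1,\dots,\hat B_n\},S_2).
$$

**Step 4: compare with $\tilde\Sigma$.** Take a unit vector $u$ with $|u^\top(\bar B-\tilde\Sigma)u|=\|\bar B-\tilde\Sigma\|$. Write $e(B)=|u^\top(B-S_3)u|$ and $\varepsilon=13\sqrt{L/m}$. The final estimator is

$$
\hat\Sigma=\begin{cases}\bar B,& e(\tilde\Sigma)>\max\{e(\bar B),\,4\varepsilon\,u^\top S_3u\},\\ \tilde\Sigma,&\text{otherwise.}\end{cases} \tag{4}
$$

The procedure uses neither $K$, $\Delta$ nor $\|\Sigma\|$. The set $\mathcal B_J$ has at most $(2P^4+1)^{4J}$ members, so the full search is exponential. If it is known that $K\le K_0$, the proofs show that $J\le K_0$ suffices. The search is then polynomial for fixed $K_0$.

## 3. Theoretical Properties

Put $\mu=\sqrt n\,\Delta$ and define

$$
x(\mu)=\Big(\frac\mu2-\frac{\log(p/s)}{\mu}\Big)_+,\qquad H=H(\mu)=s\,e^{-x(\mu)^2/2},
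$$

$$
K_*=\min\{K,\Delta^{-2/3},s\},\qquad r^2=\frac{K_*+H}{n}.
$$

Then $1/n\le r^2\le2s/n$, and $H$ is nonincreasing in $\mu$. With $t(\mu)=\mu-x(\mu)$, direct calculation gives

$$
x\le t\le\mu,\qquad p\,e^{-t^2/2}\ge H\ \text{ with equality if }x>0,\qquad H(4\sqrt L)\le1. \tag{5}
$$

The first lemma controls an entrywise function of a sample covariance matrix. The bound depends on the number of entries per row at which the function is not flat.

**Lemma 1.** *Let $Y$ be an $N\times p$ matrix with independent $N(0,\Gamma)$ rows and with columns $Y^1,\dots,Y^p$. Suppose that $1/2\le\gamma_{ii}\le2$ for all $i$ and $1\vee\log p\le L\le N$. Put $\lambda=\|\Gamma\|$ and $T=Y^\top Y/N$. Let $f$ be $\Lambda$-Lipschitz and continuously differentiable outside a finite set. Define $F_{ij}=f(T_{ij})$ for $i\ne j$ and $F_{ii}=0$. Suppose that $D\ge L$ and that, for each $i$, with probability at least $1-e^{-20L^2}$,*

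$$
\sum_{j\ne i}\Pr\{f'(T_{ij})\ne0\mid Y^i\}\le\lambda D. \tag{6}
$$

*Then, with probability at least $1-e^{-10L}$,*

$$
\|F-EF\|\le C\Lambda\lambda\Big(\sqrt{DL/N}+DL/N\Big).
$$

The second lemma shows that a good candidate exists among the rules with few windows.

**Lemma 2.** *Assume (2), let $\Sigma\in\mathcal C(K,\Delta)$, and put $J_*=\min\{K,\lfloor9K_*\rfloor,n\}$. With probability at least $1-CP^{-10}$,*

$$
\min_{B\in\{0,S\}\cup\mathcal B_{J_*}}\|B-\Sigma\|\le CL^3r\|\Sigma\|.
$$

The third lemma shows that both terms of the rate are needed.

**Lemma 3.** *Under (2),*

$$
\mathcal R(K,\Delta)\ge\frac cn\Big(K_*+\frac{H}{(1\vee\mu)^3}\Big).
$$

*If $\mu\ge1$, the lower bound $cK_*/n$ also holds for estimators that are told which off-diagonal entries are equal.*

**Theorem 1.** *Assume (2), and let $K\ge2$ and $0<\Delta\le1/4$.*

*(i) For every $\Sigma\in\mathcal C(K,\Delta)$, with probability at least $1-CP^{-10}$, the estimator (4) satisfies*

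$$
\|\hat\Sigma-\Sigma\|\le\min\big\{CL^3r\,\|\Sigma\|,\ 5\|\tilde\Sigma-\Sigma\|\big\}.
$$

*(ii) The minimax risk satisfies*

$$
cL^{-3/2}\,\frac{K_*+H}{n}\ \le\ \mathcal R(K,\Delta)\ \le\ CL^{6}\,\frac{K_*+H}{n}.
$$

The following corollaries treat large, critical and small gaps in turn. The first covers the gap condition of [8].

**Corollary 1.** *In the setting of Theorem 1, suppose that $n\Delta^2\ge16L$. With probability at least $1-CP^{-10}$,*

$$
\frac{\|\hat\Sigma-\Sigma\|}{\|\Sigma\|}\le CL^3\sqrt{\frac{K_*}{n}}\le CL^3n^{-1/3}.
$$

*The exponent $1/3$ is optimal: if $n\Delta^2=16L$ and $K\wedge p\ge n^{1/3}$, then $\mathcal R(K,\Delta)\ge cL^{-1/3}n^{-2/3}$.*

**Corollary 2.** *Let $p=n^{\alpha+o(1)}$, $2\le K=n^{\kappa+o(1)}$ and $n\Delta^2=(2\beta+o(1))\log n$, where $\alpha,\beta>0$ and $\kappa\ge0$ are fixed. Put $a=\alpha\wedge1$ and $\kappa_*=\min\{\kappa,1/3,a\}$. Then*

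$$
\frac{\log\mathcal R(K,\Delta)}{\log n}\longrightarrow-1+\max\Big\{\kappa_*,\ a-\frac{(\beta-\alpha+a)_+^2}{4\beta}\Big\}.
$$

*If $\kappa_*<a$, the limit equals $\kappa_*-1$ if and only if*

$$
\sqrt\beta\ge\sqrt{\alpha-\kappa_*}+\sqrt{a-\kappa_*}.
$$

By Lemma 3, above this threshold, knowing the pattern of equal entries improves the minimax risk by at most a factor $n^{o(1)}$.

**Corollary 3.** *Under (2), if $n\Delta^2\le1$, then $cs/n\le\mathcal R(K,\Delta)\le Cs/n$ for every $K\ge2$.*

Thus, without a gap, even two distinct values give no gain over the unstructured rate.

**Remark 1.** Take $p=n$ and $\Delta=L/\sqrt n$, so that the gap condition of [8] holds. Starting from the identity matrix, set $\lfloor1/(4\Delta^2)\rfloor$ off-diagonal entries of the first row, and their mirror images, equal to $\Delta$. Then $K=2$ and $\|\Sigma\|\le3/2$. The nonzero value has $n_{1,k}=\#\aleph_k$ and $V_k\asymp1$, so the bound (1) is at least of order $L^{-1/2}$. Theorem 1 gives $CL^3n^{-1/2}$. This compares the two guarantees; it is not a lower bound on the error of ELA.

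**Remark 2.** The term $\Delta^{-2/3}$ has a simple origin. A row of $\Sigma$ has at most $\|\Sigma\|/v^2$ entries of modulus above $v$. Leaving them unaggregated costs about $v^{-2}/n$ in squared relative error. There are $O(1+v/\Delta)$ values of modulus below $v$, and each costs about $1/n$. The two costs balance at $v=\Delta^{1/3}$.

## 4. Conclusions

Under (2), the minimax risk over $\mathcal C(K,\Delta)$ equals $(K_*+H)/n$ up to logarithmic factors. The first term is the cost of estimating the distinct values, and the second is the cost of locating them. The lower bound uses matrices with a single unknown row. Hence arbitrary dense patterns and strong factors are, up to logarithms, no harder in relative error than one row.

## 5. Future Work

The logarithmic gap in Theorem 1(ii) remains to be closed. We do not know whether the rate is attainable in polynomial time for all $K$ and $\Delta$, and we have not evaluated the procedure numerically. The proofs also use normality, so other distributions would require new arguments.

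## Appendix A. Proof of Lemma 1

We use the following published results in the appendices.

**(F1)** [17] For $y>0$, $\Pr\{|\chi^2_k/k-1|>2\sqrt{y/k}+2y/k\}\le2e^{-y}$.

**(F2)** [18, Section 4.7] With probability at least $1-2e^{-y}$, $\|S-\Sigma\|\le C\|\Sigma\|\{\sqrt{(p+y)/N}+(p+y)/N\}$.

**(F3)** Chevet's inequality [18, Section 8.7]. Let $Z$ be a standard Gaussian $N\times p$ matrix, $g\sim N(0,I_p)$, and $\mathcal V\subset\mathbb R^p$ a bounded set. Then $E\sup_{v\in\mathcal V}|Zv|\le C\{\sqrt N\sup_{v\in\mathcal V}|v|+E\sup_{v\in\mathcal V}\langle g,v\rangle\}$.

**(F4)** [19, Theorem 1(i)] Let $Z_1,\dots,Z_k$ be centered, jointly Gaussian vectors whose joint covariance is at most $b\operatorname{diag}(\operatorname{Cov}Z_1,\dots,\operatorname{Cov}Z_k)$ in the semidefinite order. For nonnegative measurable $h_j$, $E\prod_jh_j(Z_j)\le\prod_j\{Eh_j(Z_j)^b\}^{1/b}$.

**(F5)** [20, Theorem 1.5] Let $G$ be a $p\times p$ matrix with centered, jointly Gaussian entries, and put $\nu^2=\|EGG^\top\|\vee\|EG^\top G\|$. Then $\Pr\{\|G\|\ge y\}\le2p\,e^{-y^2/(2\nu^2)}$.

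**Proof.** Since $\sum_j\gamma_{ij}^2=(\Gamma^2)_{ii}\le\lambda\gamma_{ii}\le2\lambda$, we have

$$
\#\{j:|\gamma_{ij}|\ge y\}\le2\lambda/y^2\qquad(y>0). \tag{A1}
$$

Put $q=10L$, and write $\|\cdot\|_{L^q}$ for moment norms. Define $M_{ij}=f'(T_{ij})$ for $i\ne j$ and $M_{ii}=0$. This symmetric matrix is defined almost surely, because $T_{ij}$ has no atoms. Let $d$ be the largest number of nonzero entries in a row of $M$.

*Step 1: the row counts.* Fix $i$ and let $\mathcal J=\{j\ne i:\gamma_{ij}^2\le\gamma_{ii}\gamma_{jj}/2\}$. By (A1), at most $16\lambda$ indices lie outside $\mathcal J$.

The residuals $Y^j-(\gamma_{ij}/\gamma_{ii})Y^i$, $j\in\mathcal J$, are independent of $Y^i$. Their joint covariance is $\Gamma'\otimes I_N$, where the Schur complement $\Gamma'$ satisfies $\Gamma'\preceq\lambda I$ and has diagonal entries at least $1/4$. Hence (F4) applies conditionally on $Y^i$, with $b=4\lambda$. For $d_i=\#\{j\in\mathcal J:M_{ij}\ne0\}$, it gives

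$$
E\big[e^{d_i/(4\lambda)}\mid Y^i\big]\le\prod_{j\in\mathcal J}\big(1+(e-1)\Pr\{M_{ij}\ne0\mid Y^i\}\big)^{1/(4\lambda)}.
$$

On the event (6), the right side is at most $e^D$. The conditional $L^{2q}$ norm of $d_i$ is then at most $C\lambda(D+q)$. The complementary event contributes at most $p\,e^{-20L^2/(2q)}\le1$ to $\|d_i\|_{L^{2q}}$. Taking the maximum over $i$ costs a factor $p^{1/(2q)}\le e$. Therefore

$$
\|d\|_{L^{2q}}\le C\lambda D. \tag{A2}
$$

*Step 2: sparse directions.* Let $|u|_1$ be the $\ell_1$ norm, and put

$$
W=\sup\big\{|Yu|:\ \sqrt{N\lambda}\,|u|+\sqrt L\,|u|_1\le1\big\}.
$$

Write $Y=Z\Gamma^{1/2}$ with $Z$ standard Gaussian. On the index set, $|\Gamma^{1/2}u|\le N^{-1/2}$ and $\langle g,\Gamma^{1/2}u\rangle\le L^{-1/2}\max_j|(\Gamma^{1/2}g)_j|$. Thus (F3) gives $EW\le C$. As a function of $Z$, $W$ is $N^{-1/2}$-Lipschitz, so Gaussian concentration gives $\|W\|_{L^{2q}}\le C$. By (F1), also $\|\max_iT_{ii}^{1/2}\|_{L^{2q}}\le C$.

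Every $u$ with at most $d$ nonzero coordinates has $|u|_1\le\sqrt d\,|u|$, and hence

$$
u^\top Tu\le2W^2(\lambda+dL/N)|u|^2. \tag{A3}
$$

*Step 3: interpolation.* Let $\dot Y$ be an independent copy of $Y$. The derivative of $F$ at $Y$ in the direction $\dot Y$ is $G+G^\top$, where

$$
G_{ij}=M_{ij}\langle Y^i,\dot Y^j\rangle/N.
$$

Following [15], integrate the derivative of $F$ along $Y\sin\phi+\dot Y\cos\phi$, $0\le\phi\le\pi/2$. The map $F$ is locally Lipschitz, and at each $\phi$ the position and velocity have the law of $(Y,\dot Y)$. Jensen's and Minkowski's inequalities give

$$
\big\|\,\|F-EF\|\,\big\|_{L^q}\le\pi\,\big\|\,\|G\|\,\big\|_{L^q}.
$$

Given $Y$, the matrix $G$ is centered Gaussian. With $D_j=\operatorname{diag}(M_{1j},\dots,M_{pj})$,

$$
E[GG^\top\mid Y]=\frac1N\sum_j\gamma_{jj}D_jTD_j,\qquad E[G^\top G\mid Y]=\frac1N\sum_iT_{ii}D_i\Gamma D_i.
$$

Each $D_j$ has at most $d$ nonzero entries, and $\sum_jD_j^2\preceq\Lambda^2dI$. By (A3), the conditional parameter in (F5) satisfies

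$$
\nu\le C\Lambda\Big(W+\max_iT_{ii}^{1/2}\Big)\Big(\sqrt{\lambda d/N}+d\sqrt L/N\Big).
$$

Integrating (F5) gives $E[\|G\|^q\mid Y]^{1/q}\le C\nu\sqrt L$. The Cauchy–Schwarz inequality, Step 2 and (A2) now yield

$$
\big\|\,\|F-EF\|\,\big\|_{L^q}\le C\Lambda\lambda\Big(\sqrt{DL/N}+DL/N\Big).
$$

Markov's inequality at $e$ times this bound proves the lemma. □

## Appendix B. Proof of Lemma 2

**Proof.** *Step 1: reductions.* The candidates are scale equivariant, and dividing $\Sigma$ by $\max_i\sigma_{ii}$ keeps it in $\mathcal C(K,\Delta)$. We may thus assume $\max_i\sigma_{ii}=1$, so that $\|\Sigma\|\ge1$.

Put $\mu_0=\mu\wedge4\sqrt L$. In this appendix, $x=x(\mu_0)$, $t=t(\mu_0)$ and $H_0=H(\mu_0)$. By (5), $H_0\le H+1\le nr^2$. Let $C_1\ge2$ be an absolute constant, fixed in Step 3.

If $L^3r\ge1$, the candidate $0$ suffices. By (F2), with probability at least $1-2P^{-10}$, one of $0$ and $S$ has error at most $C\|\Sigma\|\sqrt{(s+L)/n}$. This suffices if $x\le C_1$ or $K_*=s$, since then $s\le Cnr^2$. We may therefore assume

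$$
L^3r<1,\qquad x>C_1,\qquad K_*=K\wedge\Delta^{-2/3}.
$$

In particular, $\mu\ge1$ and $K_*\le n^{1/3}$.

Put $\eta=100L/\sqrt n$. By (2), $\eta L\le1/4$. By (F1), with probability at least $1-2P^{-10}$,

$$
\max_i|\hat M_i-\sigma_{ii}|\le\eta/2. \tag{A4}
$$

Condition on an $S_0$ satisfying (A4). The $Y_\ell$ are then independent $N(0,\Gamma)$ vectors, where $\Gamma=\hat M^{-1}\{\Sigma+\operatorname{diag}(\hat M-\hat M_i)\}$. We have $|\gamma_{ii}-1|\le\eta$ and $1/2\le\lambda:=\|\Gamma\|\le3\|\Sigma\|$. Distinct off-diagonal values of $\Gamma$ are at least $(1-\eta)\Delta$ apart.

*Step 2: a single entry.* Fix $i\ne j$ and write $\theta=\gamma_{ij}$. Regressing $Y^j$ on $Y^i$ gives

$$
T_{ij}=\theta A+\sqrt{(\gamma_{ii}\gamma_{jj}-\theta^2)A/N}\;Z,\qquad A=\frac{|Y^i|^2}{N\gamma_{ii}}\sim\frac{\chi_N^2}{N},
$$

where $Z$ is standard normal and independent of $Y^i$. For $|\theta|\le1/2$, define

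$$
T^\circ_\theta=\theta A+\sqrt{(1-\theta^2)A/N}\;Z.
$$

Both variables have mean $\theta$, and the law of $T^\circ_\theta$ depends only on $\theta$ and $N$. Moreover, $|T_{ij}-T^\circ_\theta|\le4\eta\sqrt{A/N}\,|Z|$.

Let $R=C\sqrt{L/n}$, with $C\ge4$ large enough. By (F1) and the normal tail bound, outside an event $\mathcal E_{ij}$ of probability at most $P^{-20}$,

$$
|T_{ij}-\theta|\le R,\qquad\text{and}\qquad|T_{ij}-T^\circ_\theta|\le\eta R\ \text{ if }|\theta|\le1/2. \tag{A5}
$$

Put $v=(K_*+L^3)^{-1/2}$. By (2), $v^{-2}\le2\sqrt n$ and $4R\le v\le1/4$.

By (F1), the event $|A-1|\le\eta$ has probability at least $1-e^{-20L^2}$. Suppose that it holds and that $|\theta|\le2v$. Given $Y^i$, the variable $T_{ij}-\theta$ is then normal, with mean of modulus at most $2v\eta\le200w$ and variance at most $(1+\eta)^3/N\le(1+C/L)/n$. For $0\le y\le4\sqrt L$, it follows that

$$
\Pr\Big\{|T_{ij}-\theta|\ge\frac y{\sqrt n}-2w\ \Big|\ Y^i\Big\}\le2\exp\Big\{-\frac{(y-202/\sqrt L)_+^2}{2(1+C/L)}\Big\}\le C_2e^{-y^2/2}. \tag{A6}
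$$

The same bound holds for $T^\circ_\theta$. After enlarging $C_2$, both bounds also hold unconditionally, because $e^{-20L^2}\le e^{-y^2/2}$. The constant $C_2$ does not depend on $C_1$.

*Step 3: an unbiased rule.* Fix $C_1$ so that $C_2e^{-C_1^2/2}\le1/4$. Let $\theta_1,\dots,\theta_J$ be the distinct off-diagonal values of $\Gamma$ in $[-2v,2v]$, with $\theta_1$ of smallest modulus. If there are none, the sums over $k$ below are empty. We have $J\le K$ and $J\le8v/\Delta+1$. If $K_*=\Delta^{-2/3}$, then $v\le\Delta^{1/3}$, and the second bound is at most $9K_*$. In all cases $J\le J_*$.

Set $\rho_1=t/\sqrt n-2w$ and $\rho_k=x/\sqrt n-2w$ for $k\ge2$. Define

$$
I_k=(\theta_k-\rho_k,\theta_k+\rho_k),\qquad\varphi_k(z)=\psi\big((|z-\theta_k|-\rho_k)/w\big).
$$

The function $\varphi_k$ equals one on $I_k$, and its support has radius $\rho_k+w\le R$. The radii of two different supports add up to at most $\mu_0/\sqrt n-2w$. Their centers are at least $(1-\eta)\mu_0/\sqrt n\ge\mu_0/\sqrt n-4\eta Lw$ apart. Since $4\eta L\le1$, the supports are disjoint.

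For $i\ne j$, let $\pi_{ij}$ equal $e^{-t^2/2}$ if $\gamma_{ij}=\theta_1$, equal $e^{-x^2/2}$ if $\gamma_{ij}\in\{\theta_2,\dots,\theta_J\}$, and equal zero otherwise. If $\gamma_{ij}=\theta_l$, then by (A6) each of $T_{ij}$ and $T^\circ_{\theta_l}$ falls outside $I_l$ with probability at most $C_2\pi_{ij}\le1/4$.

For $k\ge2$ we have $|\theta_k|\ge\Delta/4$. By (A1) and $\Delta^{-2}\le n$, these values fill at most $\min\{p,32\lambda n\}\le32\lambda s$ places in a row. Using (5) with $x>0$,

$$
\sum_{j\ne i}\pi_{ij}\le p\,e^{-t^2/2}+32\lambda s\,e^{-x^2/2}\le34\lambda H_0. \tag{A7}
$$

We now use the classical device of inverting a misclassification matrix. Let $Q_{lk}=E\varphi_k(T^\circ_{\theta_l})$. This matrix is nonnegative, with row sums at most one and diagonal entries at least $3/4$. Hence $I-Q$ has norm at most $1/2$ on $\ell_\infty$, and $Q^{-1}$ has norm at most $2$. Put

$$
b_l=E\sum_k\varphi_k(T^\circ_{\theta_l})(T^\circ_{\theta_l}-\theta_k),\qquad a_k=\theta_k+(Q^{-1}b)_k.
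$$

Then $|b_l|\le R$ and $|a_k-\theta_k|\le2R$. Let $g_k(z)=\varphi_k(z)(a_k-z)$ and $g=\sum_kg_k$. By construction,

$$
Eg(T^\circ_{\theta_l})=0\quad(1\le l\le J),\qquad|g_k|\le3R. \tag{A8}
$$

Finally, let $\chi(\theta)=\min\{1,(2-|\theta|/v)_+\}$ and define

$$
h(z)=z+g(z),\qquad f(z)=z+\sum_k\chi(\theta_k)g_k(z).
$$

The rule $f$ has the form (3). Both $f$ and $h$ have Lipschitz constant at most $2+3R/w\le CL$. The function $h$ is constant on every $I_k$, and $f$ is constant on $I_k$ whenever $|\theta_k|\le v$.

*Step 4: the bias.* For $i\ne j$,

$$
Ef(T_{ij})-\gamma_{ij}=\chi(\gamma_{ij})\,Eg(T_{ij})+E\sum_k\{\chi(\theta_k)-\chi(\gamma_{ij})\}g_k(T_{ij}).
$$

The first term vanishes unless $\gamma_{ij}=\theta_l$ for some $l$. In that case, (A8) gives $Eg(T_{ij})=E\{h(T_{ij})-h(T^\circ_{\theta_l})\}$. The difference is zero when both arguments lie in $I_l$. Using (A5) outside $\mathcal E_{ij}$ and the Cauchy–Schwarz inequality on $\mathcal E_{ij}$, the first term has modulus at most $CL\eta R\,\pi_{ij}+CP^{-10}$.

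In the second term, at most one summand is nonzero. Outside $\mathcal E_{ij}$, its index satisfies $|\theta_k-\gamma_{ij}|\le2R$, so its modulus is at most $(2R/v)\cdot3R$. If also $|\gamma_{ij}|<v/2$, then $|\theta_k|\le v$ and the summand vanishes. On $\mathcal E_{ij}$ the sum has modulus at most $3R$. Altogether,

$$
|Ef(T_{ij})-\gamma_{ij}|\le CL\eta R\,\pi_{ij}+\frac{6R^2}{v}\mathbf 1\{|\gamma_{ij}|\ge v/2\}+CP^{-10}.
$$

Let $F$ be as in Lemma 1, and let $\Gamma_{\rm off}$ be $\Gamma$ with its diagonal set to zero. The norm of a symmetric matrix is at most its largest absolute row sum. By (A1) and (A7),

$$
\|EF-\Gamma_{\rm off}\|\le C\lambda\Big(\frac{L^{5/2}H_0}{n}+\frac{L}{nv^3}\Big)+CP^{-9}\le C\lambda L^{5/2}r. \tag{A9}
$$

The last step uses $H_0/n\le r^2\le r$, $v^{-2}\le2\sqrt n$ and $v^{-1}\le\sqrt{2L^3n}\,r$.

*Step 5: the fluctuation.* Fix $i$. On the event $|A-1|\le\eta$, (A1), (A6) and (A7) give

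$$
\sum_{j\ne i}\Pr\{f'(T_{ij})\ne0\mid Y^i\}\le C_2\sum_{j\ne i}\pi_{ij}+\frac{2\lambda}{v^2}\le\lambda D,
$$

where $D=C(H_0+K_*+L^3)\le CL^3nr^2$. Since $L^3r<1$, we have $DL/N\le CL^4r^2\le C$. Lemma 1 with $\Lambda=CL$ shows that, with probability at least $1-P^{-10}$,

$$
\|F-EF\|\le C\lambda L^3r. \tag{A10}
$$

*Step 6: discretization.* We have

$$
B_f-\Sigma=\operatorname{diag}(\hat M_i-\sigma_{ii})+\hat M(F-\Gamma_{\rm off}).
$$

Thus (A4), (A9) and (A10) give $\|B_f-\Sigma\|\le CL^3r\|\Sigma\|$.

All parameters of $f$ lie in $[-1,1]$. For such parameters, each summand of (3) vanishes when $|z|>3$ and is $(C/w)$-Lipschitz in the parameters, uniformly in $z$. Rounding them to the grid therefore changes $B_f$ by at most $CpJP^{-4}/w\le C/P\le Cr$ in norm. The rounded matrix belongs to $\mathcal B_{J_*}$. □

## Appendix C. Proof of Lemma 3

**Proof.** If $\mu<1$, then $\mathcal C(K,n^{-1/2})\subset\mathcal C(K,\Delta)$. Since $H(1)\ge e^{-1/8}s$ and $K_*+H\le2s$, the claim follows from the case $\mu=1$. Assume from now on that $\mu\ge1$.

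Let $U\sim N(0,I_{p-1})$ and $Z\sim N(0,1)$ be independent. Let $\Sigma_b$ be the covariance matrix of $(b^\top U+\tau Z,\,U)$. Its off-diagonal entries are zeros and the coordinates of $b$. If $|b|^2+\tau^2\le1$, its variances are at most one and $\|\Sigma_b\|\le2$. The first row of any estimator then gives an estimator $\hat b$ with

$$
\|\hat\Sigma-\Sigma_b\|^2/\|\Sigma_b\|^2\ge|\hat b-b|^2/4. \tag{A11}
$$

*The term $K_*$.* Take $\tau^2=1/4$ and $k=1\vee\lfloor K_*/3\rfloor$. Then $k\ge K_*/6$ and $k+1\le K\wedge p$. For $\omega\in\{0,1\}^k$, put $b_j=2j\Delta+\omega_j/\sqrt n$ for $j\le k$, and $b_j=0$ otherwise. Distinct values are at least $\Delta$ apart, and $|b|^2\le9k^3\Delta^2\le9/16$. Hence all these matrices lie in $\mathcal C(K,\Delta)$, and they share one pattern of equal off-diagonal entries.

Changing one $\omega_j$ gives Kullback–Leibler divergence $1/(2\tau^2)=2$ between the laws of the sample. Assouad's lemma [21, Theorem 2.12] bounds the minimax Hamming risk for $\omega$ below by $ck$. With (A11), this gives $\mathcal R\ge cK_*/n$, even when the pattern is known.

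*The term $H$.* If $\mu>4\sqrt L$, then $H\le1\le K_*$ and nothing remains to be proved. Otherwise, take

$$
\tau^2=1-\frac1{2\mu^2},\qquad\delta=\frac{s}{8p\mu^4},\qquad b_j=\Delta\omega_j,
$$

where $\omega_1,\dots,\omega_{p-1}$ are independent Bernoulli$(\delta)$ variables. Then $\Sigma_b\in\mathcal C(K,\Delta)$ whenever $\sum_j\omega_j\le n/(2\mu^4)$.

Let $U^j\in\mathbb R^n$ contain the observations of the $j$th coordinate of $U$, and define

$$
\mathcal G_j=\Big\{\sum_{l\ne j}\omega_l\le\frac n{4\mu^4}\Big\}\cap\{|U^j|^2\le n\}.
$$

Markov's inequality and independence give $\Pr(\mathcal G_j)\ge1/4$. By (2), $n/(4\mu^4)\ge1$. So on $\mathcal G_j$, the matrix $\Sigma_b$ is in the class for both values of $\omega_j$.

Given all the $U^l$ and $(\omega_l)_{l\ne j}$, a sufficient statistic for $\omega_j$ has law $N(\omega_j\Delta|U^j|/\tau,1)$. On $\mathcal G_j$, the shift is at most $\mu/\tau\le\mu':=\mu+1/(2\mu)$. The Bayes testing error is nonincreasing in the shift. With $\phi$ the standard normal density, it is therefore at least

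$$
e_*=\int\min\{(1-\delta)\phi(z),\ \delta\phi(z-\mu')\}\,dz.
$$

Write $x=x(\mu)$ and $t=t(\mu)$. For $z\in[t,t+1/\mu]$, we have $|z-\mu'|\le x+1/(2\mu)$. Since $x\le t\le\mu$, it follows that $\phi(z)\ge ce^{-t^2/2}$ and $\phi(z-\mu')\ge ce^{-x^2/2}$ on this interval. By (5),

$$
e_*\ge\frac c\mu\min\Big\{\frac Hp,\frac{\delta H}{s}\Big\}\ge\frac{cH}{p\mu^5}.
$$

Rounding $\hat b_j$ to $\{0,\Delta\}$ defines a test, and an error of this test forces $|\hat b_j-b_j|\ge\Delta/2$. By (A11), every estimator has maximum risk at least

$$
\frac14\sum_{j=1}^{p-1}E\big[\mathbf 1_{\mathcal G_j}(\hat b_j-b_j)^2\big]\ge c\,p\Delta^2e_*\ge\frac{cH}{n\mu^3}.
$$

Averaging the two lower bounds proves the lemma. □

## Appendix D. Proof of Theorem 1

**Proof.** *Part (i).* Consider $\hat B=\operatorname{Sel}(\mathcal B,S')$, where $S'$ is an auxiliary sample covariance matrix independent of $\mathcal B$. Put $\zeta=\max_{u\in\mathcal U}|u^\top(S'-\Sigma)u|$. For any $B\in\mathcal B$, the definitions of $\mathcal U$ and $\hat B$ give

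$$
\|\hat B-B\|\le2\max_{u\in\mathcal U}|u^\top(B-S')u|\le2\|B-\Sigma\|+2\zeta.
$$

Hence

$$
\|\hat B-\Sigma\|\le3\min_{B\in\mathcal B}\|B-\Sigma\|+2\zeta. \tag{A12}
$$

Given $\mathcal B$, each $u^\top S'u$ has the law of $(u^\top\Sigma u)\chi_m^2/m$. By (F1) and a union bound, with probability at least $1-2P^{-10}$,

$$
\zeta\le2\|\Sigma\|\big(\sqrt{y/m}+y/m\big),\qquad y=2\log\#\mathcal B+10L.
$$

Apply this to $\mathcal B_{J_*}$ with $S_1$, and then to $\{0,S,\hat B_1,\dots,\hat B_n\}$ with $S_2$. In both cases $y/m\le CK_*L^2/n\le CL^2r^2$. Since $r\le\sqrt2$, we get $\zeta\le CL^2r\|\Sigma\|$. Lemma 2 and (A12) show that, with probability at least $1-CP^{-10}$,

$$
\|\bar B-\Sigma\|\le CL^3r\|\Sigma\|. \tag{A13}
$$

Now let $u$ be the vector in Step 4 of the procedure. It is independent of $S_3$, and $\varepsilon\le1/2$ by (2). By (F1), with probability at least $1-2P^{-10}$,

$$
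\zeta':=|u^\top(S_3-\Sigma)u|\le\varepsilon\,u^\top\Sigma u.
$$

On this event, $2\zeta'\le4\varepsilon\,u^\top S_3u\le6\varepsilon\|\Sigma\|$. We also have $\|\bar B-\tilde\Sigma\|\le e(\bar B)+e(\tilde\Sigma)$, and $e(B)\le\|B-\Sigma\|+\zeta'$ for every $B$.

In the first case of (4), $e(\tilde\Sigma)>2\zeta'$. Therefore $e(\bar B)\le e(\tilde\Sigma)\le2\|\tilde\Sigma-\Sigma\|$, and so $\|\bar B-\Sigma\|\le5\|\tilde\Sigma-\Sigma\|$. Together with (A13), this proves both bounds.

In the second case, $\hat\Sigma=\tilde\Sigma$ and $e(\tilde\Sigma)\le\|\bar B-\Sigma\|+6\varepsilon\|\Sigma\|$. It follows that

$$
\|\tilde\Sigma-\Sigma\|\le3\|\bar B-\Sigma\|+7\varepsilon\|\Sigma\|.
$$

Since $\varepsilon\le CLr$, both bounds hold again.

*Part (ii).* The lower bound follows from Lemma 3, because either $\mu\le4\sqrt L$ or $H\le K_*$.

For the upper bound, let $B^\dagger$ be $\bar B$ with its eigenvalues clipped to $[-2p\hat M,2p\hat M]$. This is a nearest point to $\bar B$ in the operator-norm ball of radius $2p\hat M$. By scaling, assume $\max_i\sigma_{ii}=1$. On (A4), the ball contains $\Sigma$, so $\|B^\dagger-\Sigma\|\le2\|\bar B-\Sigma\|$.

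The relative error of $B^\dagger$ never exceeds $1+2p\hat M$, and $E\hat M^4\le C$ by (F1), since $\log p\le m$. By the Cauchy–Schwarz inequality, the event on which (A4) or (A13) fails contributes at most $Cp^2P^{-5}\le Cr^2$ to the risk. Hence $B^\dagger$ has risk at most $CL^6r^2$. The loss is convex, so averaging over the added noise gives a nonrandomized estimator with the same bound. □

## Appendix E. Proofs of Corollaries 1–3

**Proof of Corollary 1.** If $\mu\ge4\sqrt L$, then $H\le1\le K_*\le n^{1/3}$, and Theorem 1(i) gives the upper bound. If $\mu=4\sqrt L$ and $K\wedge p\ge n^{1/3}$, then $K_*=(n/(16L))^{1/3}$, and Lemma 3 gives the lower bound. □

**Proof of Corollary 2.** For large $n$, condition (2) holds and $\Delta\le1/4$. We have $L=n^{o(1)}$, $K_*=n^{\kappa_*+o(1)}$, $s=n^{a+o(1)}$ and

$$
\frac{x(\mu)^2}{2}=\frac{\{\mu^2-2\log(p/s)\}_+^2}{8\mu^2}=\Big\{\frac{(\beta-\alpha+a)_+^2}{4\beta}+o(1)\Big\}\log n.
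$$

Theorem 1(ii) gives the limit. If $\kappa_*<a$, the maximum equals $\kappa_*$ exactly when $\beta-\alpha+a\ge2\sqrt{\beta(a-\kappa_*)}$. Solving this quadratic inequality for $\sqrt\beta>0$ gives the stated threshold. □

**Proof of Corollary 3.** For $\mu\le1$, we have $H\ge e^{-1/8}s$, so Lemma 3 gives the lower bound. For the upper bound, use $S$ and integrate (F2) when $p\le n$, and use the zero matrix when $p>n$. □
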